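\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand\D{\mathbf{D}}
\newcommand\I{\mathbf{I}}
\newcommand\M{\mathbf{M}}
\newcommand\K{\mathbf{K}}
\newcommand\m{\mathbf{m}}
\newcommand\N{\mathbb{N}}
\newcommand\ch{\mathcal{H}}

\title{Sharp Rates of Randomness Loss over Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm can turn a random sequence into one with infinite a priori deficiency relative to the image semi-measure. Epstein's conservation inequality gives no bound in this case. We determine how fast the deficiency of the first $n$ output bits can grow. Two series tests identify exactly the computable nondecreasing rates that can be exceeded infinitely often and those that can be sustained for all $n$. In particular, $\log n-\log\log\log n-O(1)$ can be sustained, and no computable, nondecreasing, unbounded term can be added to it. When the input measure is computable, each test comes with a gap theorem: a random input admits either all the possible rates or no unbounded one. The dividing properties are array noncomputability and computing the halting sequence, respectively.
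\end{abstract}

\section{Introduction}

An infinite sequence $\alpha$ is random for a semi-measure $P$ if the universal semi-measure $\M$ exceeds $P$ on the prefixes of $\alpha$ by at most a constant factor. The deficiency $\D_P(x)=\log\max_{y\sqsubseteq x}\M(y)/P(y)$ measures the evidence against $P$ found in a string $x$, and $\D_P(\alpha)$ is its limit along $\alpha$. An algorithm $B$ maps $\alpha$ to $B(\alpha)$ and $P$ to an image semi-measure $BP$. For semicomputable $P$, Theorem 6 of Epstein~\cite{Ep} states that
\[
\D_{BP}(B(\alpha))<\D_P(\alpha)+\I^\infty(\alpha;\ch)+O_{B,P}(1),
\]
where $\I^\infty(\alpha;\ch)$ measures the information that the halting sequence $\ch$ has about $\alpha$. The left side can be infinite for random $\alpha$, so an error term is needed. In that case the inequality says nothing about any finite part of the output.

This article determines how far the inequality can be improved for such inputs. For $P$-random $\alpha$ with $B(\alpha)$ infinite, we study the \emph{loss}
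\[
\Delta(n)=\D_{BP}\big(B(\alpha)_{\le n}\big).
\]
Let $g:\N\to\N$ be computable and nondecreasing. The bound $\Delta(n)\le g(n)+O(1)$ holds for all such $P,\alpha,B$ if and only if
\begin{equation}\label{peak}
\sum_n 2^{-g(n)}<\infty
\end{equation}
(Theorem~\ref{thm:peak}). The loss of some such $P,\alpha,B$ stays above $g(n)-O(1)$ for \emph{all} $n$ if and only if
\begin{equation}\label{sust}
\sum_j\exp\big(-C\,2^{\,j-g(2^j)}\big)<\infty\quad\text{for some }C>0
\end{equation}
(Theorem~\ref{thm:sust}). Thus the loss can exceed $\log n$ infinitely often, but it must repeatedly fall back to about $\log n-\log\log\log n$ or less. Both lower bounds hold for the uniform measure, with Chaitin's $\Omega$ as input.

We then find the inputs on which these rates occur. For a computable measure $P$, the $P$-random sequences fall into three classes (Theorem~\ref{thm:gap}). The table lists the unbounded $g$ that some algorithm attains on a given input.
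\begin{center}
\begin{tabular}{l|l|l}
Input & $\limsup(\Delta-g)=\infty$ & $\Delta\ge g-O(1)$\\ \hline
array computable & none & none\\
not array computable, does not compute $\ch$ & those failing \eqref{peak} & none\\
computes $\ch$ & those failing \eqref{peak} & those satisfying \eqref{sust}
\end{tabular}
\end{center}
For example, if one algorithm loses $\log\log\log n$ bits on such an input infinitely often, then another loses $\log n$ bits on it infinitely often. Theorem~\ref{thm:enum} shows that this classification fails for $P=\M$.

\section{Conventions}

Strings are binary, $\perp$ is the empty string, $\|x\|$ is length, and $\sqsubseteq$ is the prefix relation. We split a string or sequence after $n$ bits as $\alpha=\alpha_{\le n}\alpha_{>n}$. The interval $\Gamma_x$ consists of the infinite extensions of $x$. Logarithms are binary. A \emph{rate} is a computable nondecreasing function $\N\to\N$, and an \emph{order} is an unbounded rate. The standard facts below can be found in~\cite{DH}.

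Semicomputable always means from below, and a subscript $s$ denotes a computable nondecreasing rational approximation. $\K$ is prefix complexity, of strings or of numbers, and $\m=2^{-\K}$. We have $\sum_x\m(x)\le1$, and every nonnegative semicomputable function with finite sum is $O(\m)$.

A \emph{semi-measure} is a nonnegative function on strings with $P(\perp)\le1$ and $P(x)\ge P(x0)+P(x1)$. It is a \emph{measure} if these are equalities. Every semicomputable semi-measure is $O(\M)$, where $\M$ is a fixed universal semicomputable semi-measure. As in~\cite{Ep}, for open $V$ the value $P(V)$ is the sum of $P(x)$ over the maximal intervals $\Gamma_x\subseteq V$. Equivalently, it is the supremum of such sums over finite families of disjoint intervals in $V$. So $P(V)$ is monotone in $V$ and superadditive over disjoint sets. By compactness, it is uniformly semicomputable when $P$ is semicomputable and $V$ is effectively open.

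An \emph{algorithm} $B$ reads an infinite input and appends bits to a write-only output, which may remain finite. These are the recursive monotone functions of~\cite{Ep}. The image
\[
BP(y)=P(\{\xi:y\sqsubseteq B(\xi)\})
\]
is a semi-measure, and it is semicomputable if $P$ is. We call $\alpha$ \emph{$P$-random} if $\D_P(\alpha)<\infty$. For computable measures this is Martin-L\"of randomness, by the Levin--Schnorr theorem.

A \emph{process} is a triple $(P,\alpha,B)$ in which $P$ is a semicomputable semi-measure, $\alpha$ is $P$-random, and $B(\alpha)$ is infinite. Its loss $\Delta$ is nondecreasing. Constants in $O(\cdot)$ may depend on the process, including $\alpha$, and on the rate under discussion.

We write $F\le_{\rm wtt}\ch$ if $F$ is computable from $\ch$ with a computable bound on the positions queried. A sequence $\alpha$ is \emph{array computable}~\cite{DJS} if there is $F\le_{\rm wtt}\ch$ such that every total $\alpha$-computable $f$ satisfies $f(k)\le F(k)$ for all but finitely many $k$. A sequence that computes $\ch$ is not array computable. The binary expansion of $\Omega$ computes $\ch$ and is random for the uniform measure.

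\section{Related Work}

Conservation of randomness goes back to Zvonkin and Levin~\cite{ZL} and Levin~\cite{L84}. The setting used here is that of Section 6 of~\cite{Ep}, where tightness is considered only at the level of finite versus infinite deficiency. None of our proofs depends on the theorems of that article. Levin~\cite{L12} defines a different deficiency for semi-measures, which is conserved; our lower bounds concern $\D$. Novikov~\cite{No} compares $\D$ with other deficiencies for computable measures.

The closest earlier example is due to Bienvenu, H\"olzl, Porter and Shafer~\cite[proof of Theorem 4.1]{BHPS}. Their algorithm maps $\Omega$ to $0^\infty$, while the image probability of $0^n$ tends to zero. Its loss is unbounded, but it grows more slowly than every order, as we note after Lemma~\ref{lem:prefix}.

The thresholds we obtain are those of the Erd\H{o}s--R\'ev\'esz law for the longest run of heads~\cite{ER}, and \eqref{sust} resembles the Robbins--Siegmund test for maxima of independent variables~\cite{Kl}. Our upper bound has no independence available and uses the order of an enumeration instead. The matching example uses a leftmost random sequence and the enumerability of everything to its left. Hutter and Muchnik~\cite{HM} used this device against universal prediction.

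Theorem~\ref{thm:gap} has two precedents in other settings. Kummer's gap theorem~\cite{Ku} divides the enumerable degrees by initial segment complexity, with array computability as the boundary. Bienvenu, H\"olzl, Miller and Nies~\cite{BHMN} characterize the random reals that compute $\ch$ by vanishing lower density in an effectively closed set.

\section{Peak Loss}\label{sec:peak}

The upper bounds of this section and the next use a single property of the output: its deficiency stays bounded if $\M$ is replaced by $\m$. The proof is the usual conservation argument, with a truncation to keep the test semicomputable.

\begin{lem}\label{lem:prefix}
For every process, $\m(y)=O(BP(y))$ over all $y\sqsubseteq B(\alpha)$.
\end{lem}
\begin{proof}
Let $P_y(x)=P(\Gamma_x\cap\{\xi:y\sqsubseteq B(\xi)\})$. These are uniformly semicomputable semi-measures with $P_y(\perp)=BP(y)$. Choose approximations $P_{y,s}$ that are themselves semi-measures, with $P_{y,0}=0$. To obtain them, raise finitely supported approximations to their least superadditive majorants. Put
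\[
Q_{y,d}=\sup\{P_{y,s}:P_{y,s}(\perp)<4^{-d}\m(y)\},\qquad Q=\sum_{d\ge1}\sum_y2^dQ_{y,d}.
\]
The condition on $s$ is enumerable, so $Q$ is a semicomputable semi-measure.

Suppose $y\sqsubseteq B(\alpha)$ and $BP(y)<4^{-d}\m(y)$. Then $Q_{y,d}=P_y$, and $P_y(x)=P(x)>0$ for all sufficiently long $x\sqsubseteq\alpha$. Hence $2^dP(x)\le Q(x)=O(\M(x))=O(P(x))$. This bounds $d$ independently of $y$.
\end{proof}

If $B(\alpha)$ is computable, applying the lemma at length $t$ gives $\Delta(n)\le\K(t)+O(1)$ for all $t\ge n$. Given an order $h$, take the least $t$ with $h(t)>h(n)$ to get $\Delta(n)\le O(\log(h(n)+2))$. So a loss that reaches an order requires a noncomputable output.

The lower bound in Theorem~\ref{thm:peak} prints runs of ones whose lengths are approximated from below. A run of the limiting length is improbable under $BP$. It is cheap for $\M$, which does not have to know where the run ends.

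\begin{thm}\label{thm:peak}
Let $g$ be a rate.
\begin{enumerate}
\item[(a)] If \eqref{peak} holds, every process satisfies $\Delta(n)\le g(n)+O(1)$.
\item[(b)] If \eqref{peak} fails and $\alpha$ is not array computable, there is an algorithm $B$ with $B(\alpha)$ infinite such that every process $(P,\alpha,B)$ satisfies $\limsup_n(\Delta(n)-g(n))=\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) The semicomputable function $2^{-g(\|y\|)}\M(y)$ has finite sum, so it is $O(\m(y))$. Apply Lemma~\ref{lem:prefix} and the monotonicity of $g$.

(b) Since the series diverges, we can compute $0=a_0<a_1<\cdots$ such that, with $I_k=\{n:a_k<n<a_{k+1}\}$,
\begin{equation}\label{blocks}
\sum_{n\in I_k}\theta_n>2,\qquad\text{where }\theta_n=2^{-g(n)-a_k-3k}\text{ for }n\in I_k.
\end{equation}
Some $n\in I_k$ has $\m(n)\le\theta_n$. Let $n_k$ be the least one, and define $n_{k,s}$ in the same way from $\m_s$. Then $n_{k,s}$ is nondecreasing in $s$ and first equals $n_k$ at some stage $F(k)$. The answers to the questions ``$\m(n)>\theta_n$?'' for $n\in I_k$ suffice to compute $F(k)$, so $F\le_{\rm wtt}\ch$. Hence some total $\alpha$-computable $f$ has $f(k)>F(k)$ infinitely often.

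On input $\xi$, the algorithm $B$ works in rounds $k=0,1,\dots$. In round $k$ it runs the program for $f(k)$ with oracle $\xi$. If that program returns $s$, then $B$ selects $n=n_{k,s}$ and prints $1^{n-a_k}0^{a_{k+1}-n}$. Since $f$ is total, $B(\alpha)$ is infinite.

For $n\in I_k$, let $V_n$ be the effectively open set of inputs on which round $k$ selects $n$. For fixed $k$ these sets are disjoint. So the semicomputable function taking $n\in I_k$ to $2^{-k}\M(V_n)$ has finite sum, and $\M(V_n)=O(2^k\m(n))$.

Fix $k$ with $f(k)>F(k)$ and let $y=B(\alpha)_{\le n_k}$. Then $y_{>a_k}=1^{n_k-a_k}$, a nonempty string. Round $k$ never selects a number above $n_k$, so every input whose output extends $y$ lies in $V_{n_k}$. Therefore
\[
BP(y)=O(\M(V_{n_k}))=O(2^k\theta_{n_k}).
\]
Now consider the computable measure that chooses $k$ with probability $2^{-k-1}$, prints $a_k$ fair bits, and then prints ones forever. It shows that $2^{-k-a_k}=O(\M(y))$. The two estimates give $\Delta(n_k)\ge g(n_k)+k-O(1)$.
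\end{proof}

\section{Sustained Loss}

The loss is large when the output has a prefix $y$ with $BP(y)$ much smaller than $\M(y)$. This condition is not enumerable, since $BP(y)$ may grow. We therefore test the individual increments in an enumeration of $BP$. An increment is suspect if it arrives while the weight above $y$ is still small. The next lemma shows that little weight can be suspect at every scale. The key point is that the increments which escape suspicion form final segments of the enumeration, and final segments are positively correlated.

\begin{lem}\label{lem:early}
Let $k\ge1$, and let $\varepsilon_0,\dots,\varepsilon_J>0$ satisfy
\begin{equation}\label{large}
\sum_{j\le J,\ \varepsilon_j\le1/4}\exp(-3\cdot2^j\varepsilon_j)>64.
\end{equation}
Let $(z_i,w_i)$ be a finite or infinite list of strings of length $2^J$ with positive weights. Repetitions are allowed. Put $W_i(y)=\sum_{l\le i,\ y\sqsubseteq z_l}w_l$. Call $i$ \emph{early} if for every $j\le J$ there is $y\sqsubseteq z_i$ with
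\[
\|y\|\le2^j\quad\text{and}\quad W_i(y)<\varepsilon_j\M(y)/k.
\]
Then the early indices have total weight at most $2/k$.
\end{lem}
\begin{proof}
Suppose not. Deleting entries can only decrease $W_i$. So we may assume that the list is finite, that all its indices are early, and that its total weight exceeds $2/k$. Let $W(y)=\sum_{y\sqsubseteq z_l}w_l$, and draw an index with probability proportional to its weight. A \emph{cell of level $n$} is a class of indices whose strings share their first $n$ bits.

Let $\tau(i)$ be the length of the shortest $y\sqsubseteq z_i$ with $W(y)<\M(y)/k$, or $\infty$ if there is none. These shortest strings form a prefix-free set, over which $\M$ sums to at most 1. So the indices with $\tau<\infty$ weigh at most $1/k$, and
\begin{equation}\label{half}
\Pr[\tau<\infty]<1/2.
\end{equation}

For $n\le2^J$ put $u_n(i)=W_i(y)/W(y)$, where $y=(z_i)_{\le n}$. Fix $j$ with $\varepsilon=\varepsilon_j\le1/4$. For $n\le2^j+1$ let
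\[
A_n=\{i:u_l(i)\ge\varepsilon\text{ for all }l<n\}.
\]
If $\tau(i)>2^j$, the string $y$ that witnesses earliness at $j$ has $W_i(y)<\varepsilon W(y)$. Hence
\begin{equation}\label{incl}
A_{2^j+1}\subseteq\{\tau\le2^j\}.
\end{equation}

Consider a cell of level $n\le2^j$. On this cell each of $u_0,\dots,u_n$ increases with $i$. So $A_n$ and $\{u_n\ge\varepsilon\}$ both meet it in final segments, and $A_{n+1}$ meets it in the smaller of the two. The initial segment $\{u_n<\varepsilon\}$, if nonempty, has conditional probability equal to the value of $u_n$ at its last element, which is less than $\varepsilon$. Since $\min(a,b)\ge ab$ on $[0,1]$, every union $E$ of cells of level $n$ satisfies
\begin{equation}\label{step}
\Pr[A_{n+1}\cap E]\ge(1-\varepsilon)\Pr[A_n\cap E].
\end{equation}
In particular $\Pr[A_n]\ge1-n\varepsilon$. With \eqref{half} and \eqref{incl}, this gives $(2^j+1)\varepsilon>1/2$. So the positive integer $r=\lfloor1/(4\varepsilon)\rfloor$ satisfies $1/(8\varepsilon)\le r\le2^j$.

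The event $E=\{\tau\ge r\}$ is a union of cells of each level $n\ge r$, and $\Pr[A_r\cap E]\ge3/4-1/2=1/4$. Apply \eqref{step} for $n=r,\dots,2^j$, and then \eqref{incl}. With $c_j=2^j\varepsilon_j$, we obtain
\begin{equation}\label{window}
\Pr\Big[\frac1{8\varepsilon_j}\le\tau\le2^j\Big]\ge\frac14(1-\varepsilon_j)^{2^j}\ge\frac14e^{-2c_j}.
\end{equation}

These events may overlap for different $j$. However, for each $t\ge1$,
\[
\sum_{j:\ 1/(8\varepsilon_j)\le t\le2^j}\frac1{c_j}\ \le\ 8t\sum_{j:\ 2^j\ge t}2^{-j}\ \le\ 16.
\]
Divide \eqref{window} by $c_j$ and sum over the $j\le J$ with $\varepsilon_j\le1/4$. This gives $\sum e^{-2c_j}/c_j\le64$. Since $1/c\ge e^{-c}$, it contradicts \eqref{large}.
\end{proof}

\begin{thm}\label{thm:sust}
Let $g$ be a rate.
\begin{enumerate}
\item[(a)] If \eqref{sust} fails, every process satisfies $\liminf_n(\Delta(n)-g(n))=-\infty$.
\item[(b)] If \eqref{sust} holds and $\alpha$ computes $\ch$, there is an algorithm $B$ with $B(\alpha)$ infinite such that every process $(P,\alpha,B)$ satisfies $\Delta(n)\ge g(n)-O(1)$ for all $n$.
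\end{enumerate}
\end{thm}
\begin{proof}
(a) The series in \eqref{sust} diverges for every $C$, so $g$ is unbounded. For $d\ge1$, put $k=4^d$ and $\varepsilon_j=k^22^{-g(2^j)}$. Then $\varepsilon_j\to0$, and divergence for $C=3k^2$ lets us compute $J=J(d)$ satisfying \eqref{large}.

Enumerate $BP$ on the strings of length $2^J$ as a list of positive rational increments $(z_i,w_i)$, so that $BP(z)=\sum_{z_i=z}w_i$. Let $e_d(z)$ be the total weight of the early indices $i$ with $z_i=z$; it is zero for strings of other lengths. Each $W_i(y)$ is a known rational once entry $i$ appears, so earliness is enumerable. Thus $e_d$ is semicomputable uniformly in $d$. Lemma~\ref{lem:early} gives $\sum_ze_d(z)\le2\cdot4^{-d}$, and therefore
\begin{equation}\label{test}
\sum_d2^de_d(z)=O(\m(z)).
\end{equation}

Suppose that $\Delta(n)\ge g(n)-a$ for all $n$. Take any $d$ with $k>2^a$, and let $z=B(\alpha)_{\le2^J}$. For each $j\le J$, some $y\sqsubseteq z$ of length at most $2^j$ has
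\[
BP(y)\le2^{a-g(2^j)}\M(y)<\varepsilon_j\M(y)/k.
\]
Since $BP$ is a semi-measure, $W_i(y)\le BP(y)$ for all $i$. So every $i$ with $z_i=z$ is early, and $e_d(z)=BP(z)>0$. By \eqref{test} and Lemma~\ref{lem:prefix}, $2^dBP(z)=O(BP(z))$ with a constant independent of $d$. This is false for large $d$.

(b) We may take $C$ in \eqref{sust} to be an integer. Let $\nu$ be the computable measure with independent bits in which bit $l+1$ is zero with probability $p_l$, where $p_0=1/2$ and
\[
p_l=\min\big\{1/2,\ 4C\,2^{-g(2^{j+1})}\big\}\qquad(2^{j-1}\le l<2^j,\ j\ge1).
\]
The probability of having no zero at positions $2^{j-1}+1,\dots,2^j$ is at most
\[
2^{-2^{j-1}}+\exp\big(-C\,2^{\,j+1-g(2^{j+1})}\big),
\]
which is summable over $j$. Fix $j_0\ge1$ such that the sum over $j\ge j_0$ is less than $1/2$. Let $S$ be the effectively closed set of sequences that have such a zero for every $j\ge j_0$ and satisfy $\M(x)\le2\nu(x)$ on every prefix. The second requirement removes $\nu$-measure at most $1/2$, so $S$ is nonempty.

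Let $\beta$ be the lexicographically least member of $S$. Let $L$ be the set of strings $v$ that are lexicographically at most $\beta_{\le\|v\|}$. The set $L$ is closed under prefixes. It is enumerable by compactness, because $v\in L$ exactly when no smaller string of the same length has an extension in $S$. Hence $\ch$ computes $\beta$, and there is an algorithm $\Phi$ with $\Phi(\alpha)=\beta$.

On input $\xi$, the algorithm $B$ simulates $\Phi(\xi)$ and enumerates $L$. Whenever it finds a string $y$ and a bit $b$ with $yb\sqsubseteq\Phi(\xi)$ and $yb\in L$, it extends its output to include $y$. Thus $B$ always withholds the last verified bit. All prefixes of $\beta$ lie in $L$, so $B(\alpha)=\beta$.

Suppose $y0\sqsubseteq\beta$ and $\|y\|=l\ge1$. If $y\sqsubseteq B(\xi)$, then $\Phi(\xi)$ extends a string $yb\in L$. Since $y1\notin L$, we must have $b=0$. The semi-measure $\Phi P$ is semicomputable, so
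\[
BP(y)\le\Phi P(y0)=O(\M(y0))=O(\nu(y0))=O(p_l\,\nu(y))=O(p_l\,\M(y)).
\]
Now let $2^j\le n<2^{j+1}$ with $j\ge j_0$. Since $\beta\in S$, there is such a $y$ with $2^{j-1}\le l<2^j$. Hence
\[
\Delta(n)\ge-\log p_l-O(1)\ge g(2^{j+1})-O(1)\ge g(n)-O(1).
\]
The finitely many remaining $n$ only affect the constant.
\end{proof}

\begin{cor}
For the uniform measure and the input $\Omega$, some algorithm has
\[
\Delta(n)\ge\log n-\log\log\log n-O(1)\quad\text{for all large }n.
\]
For every process and every order $h$,
\[
\Delta(n)<\log n-\log\log\log n+h(n)\quad\text{for infinitely many }n.
\]
\end{cor}
\begin{proof}
Take a rate $g$ within $O(1)$ of $\log n-\log\log\log n$ for large $n$. Then $2^{j-g(2^j)}=\Theta(\log j)$, so \eqref{sust} holds. For the rate $g+h$ the corresponding quantity is $o(\log j)$. So for every $C$ the terms of the series eventually exceed $1/j$, and \eqref{sust} fails.
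\end{proof}

\section{Conservation on Individual Sequences}

For computable measures, the hypotheses on $\alpha$ in Theorems~\ref{thm:peak}(b) and~\ref{thm:sust}(b) are necessary for every unbounded rate. The reason is that a large loss takes a long time to produce. Let $T(n)$ be the number of steps $B$ takes on $\alpha$ to print $n$ bits. This function is nondecreasing and $\alpha$-computable.

\begin{lem}\label{lem:time}
For every process in which $P$ is a computable measure, $\Delta(n)\le\K(t)+O(1)$ for all $n$ and all $t\ge T(n)$.
\end{lem}
\begin{proof}
Let $B_t$ be $B$ stopped after $t$ steps. The reals $B_tP(y)$ are uniformly computable, so the sets
\[
Y_{t,d}=\{y:\m(t)\M(y)>2^dB_tP(y)\}
\]
are uniformly enumerable. Let $G_{t,d}$ be the set of $\xi$ such that $B_t(\xi)$ has a prefix in $Y_{t,d}$. Summing over the minimal strings of $Y_{t,d}$ gives $P(G_{t,d})\le2^{-d}\m(t)$. So the sets $\bigcup_tG_{t,d}$ form a Martin-L\"of test, and $\alpha$ avoids one of them. For that $d$, all $t$, and all $y\sqsubseteq B_t(\alpha)$, we have $\m(t)\M(y)\le2^dB_tP(y)\le2^dBP(y)$.
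\end{proof}

\begin{thm}\label{thm:gap}
Let $\alpha$ be random for a computable measure $P$, and let $B$ range over the algorithms with $B(\alpha)$ infinite.
\begin{enumerate}
\item[(a)] The following are equivalent.
 \begin{enumerate}
 \item[(i)] For some order $h$ and some $B$, $\Delta(n)\ge h(n)$ infinitely often.
 \item[(ii)] For every rate $g$ failing \eqref{peak}, some $B$ has $\limsup_n(\Delta(n)-g(n))=\infty$.
 \item[(iii)] $\alpha$ is not array computable.
 \end{enumerate}
\item[(b)] The following are equivalent.
 \begin{enumerate}
 \item[(i)] For some order $h$ and some $B$, $\Delta(n)\ge h(n)-O(1)$ for all $n$.
 \item[(ii)] For every rate $g$ satisfying \eqref{sust}, some $B$ has $\Delta(n)\ge g(n)-O(1)$ for all $n$.
 \item[(iii)] $\alpha$ computes $\ch$.
 \end{enumerate}
\end{enumerate}
\end{thm}
\begin{proof}
In both parts, (iii) implies (ii) by Theorems~\ref{thm:peak} and~\ref{thm:sust}, and (ii) implies (i) by taking $g(n)=\lfloor\frac12\log(n+1)\rfloor$. It remains to show that (i) implies (iii).

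(a) Suppose $F\le_{\rm wtt}\ch$ witnesses that $\alpha$ is array computable. The value $F(k)$ is computed from $k$ and a prefix of $\ch$ of computable length. So $\K(F(k))\le b(k)$ for some computable, strictly increasing $b$.

Fix $B$ and an order $h$. Let $r(k)$ be the least $n$ with $h(n)\ge2b(k+1)$. The function $T(r(k))$ is $\alpha$-computable, so it is at most $F(k)$ for large $k$. For large $n$, choose $k$ with $2b(k)\le h(n)<2b(k+1)$. Then $n<r(k)$, so $T(n)\le F(k)$. Lemma~\ref{lem:time} gives
\[
\Delta(n)\le b(k)+O(1)\le h(n)/2+O(1).
\]
Hence (i) fails.

(b) By (i) and Lemma~\ref{lem:time}, $\K(t)\ge h(n)-O(1)$ for all $t\ge T(n)$. If a program $p$ halts in exactly $t$ steps, then $\K(t)\le\|p\|+O(1)$. So there is a constant $c$ such that every halting program with $\|p\|+c<h(n)$ halts within $T(n)$ steps. Since $h$ is an order and $\alpha$ computes $T$, this decides halting from $\alpha$.
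\end{proof}

All three classes in the table are nonempty for the uniform measure. Every 2-random sequence is array computable, while some weakly 2-random sequences are not~\cite{BDN}. No weakly 2-random sequence computes $\ch$~\cite{DH}. In particular, weak 2-randomness of the input does not improve the bound of Theorem~\ref{thm:peak}(a).

Finally, we show that neither part of Theorem~\ref{thm:gap} extends to semicomputable semi-measures, even for algorithms that only permute bits. Call $\alpha$ \emph{computably dominated} if every total $\alpha$-computable function has a computable upper bound. Such sequences are array computable. Every nonempty effectively closed set contains one~\cite{JS}. Note that every sequence is $\M$-random.

\begin{thm}\label{thm:enum}
Let $g$ be a rate failing \eqref{peak}. There are a computable permutation $B$ of the bit positions, a computably dominated $\alpha$, and an order $h$ such that the process $(\M,\alpha,B)$ has $\limsup_n(\Delta(n)-g(n))=\infty$ and $\Delta(n)\ge h(n)-O(1)$ for all $n$.
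\end{thm}
\begin{proof}
Take $a_k$, $I_k$ and $\theta_n$ from \eqref{blocks}. Let $B$ reverse each block of positions $a_k+1,\dots,a_{k+1}$. Fix $k$. Let $q(v)$ be the sum of $\M(x)$ over the strings $x$ of length $a_{k+1}$ whose last block, reversed, begins with $v$. Define $q_s$ in the same way from $\M_s$. Then $q(\perp)\le1$, and $q_s(v)=q_s(v0)+q_s(v1)$ whenever $v$ is shorter than the block.

Start with the one-bit string $v=0$. While $n=a_k+\|v\|$ lies in $I_k$, wait for a stage $s$ with $q_s(v)>\theta_n$. Then replace $v$ by a one-bit extension minimizing $q_s$, and discard the other extension. The discarded string has $q$-weight greater than $\theta_n/2$. The discarded strings are pairwise incomparable, so their weights sum to at most 1. By \eqref{blocks}, the procedure therefore waits forever at some $v_k$, with $n_k=a_k+\|v_k\|\in I_k$ and $q(v_k)\le\theta_{n_k}$.

The set of $\xi$ with $v_k\sqsubseteq B(\xi)_{>a_k}$ for all $k$ is nonempty. It is effectively closed, because the approximations to each $v_k$ only grow. Choose a computably dominated $\alpha$ in this set, and let $y=B(\alpha)_{\le n_k}$.

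The condition $y\sqsubseteq B(\xi)$ depends only on the first $a_{k+1}$ bits of $\xi$, and it fixes the last of them. So the maximal intervals on which it holds all have length $a_{k+1}$, and $B\M(y)\le q(v_k)\le\theta_{n_k}$. On the other hand, a machine can choose $k$ with probability $2^{-k-1}$, print $a_k$ fair bits, and then print the bits of $v_k$ as they appear. So $2^{-k-a_k}=O(\M(y))$. Hence
\[
\Delta(a_{k+1})\ge\Delta(n_k)\ge g(n_k)+2k-O(1)
\]
for every $k$. Both claims follow, with $h(n)=\max\{k:a_k\le n\}$.
\end{proof}

\end{document}
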